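\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{assumption}{subsection}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}_c}
\newcommand{\Fp}{\hat{\mathcal{F}}_c^{+}}
\newcommand{\Fm}{\hat{\mathcal{F}}_c^{-}}
\newcommand{\A}{\mathcal{A}_c}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\bd}{bd}

\title{\bf A Short Proof of the Coverage Theorem for Intersections of Excursion Sets on Compact Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

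\begin{document}
\maketitle

\begin{abstract}
Imaging studies often seek the region in which several signals all exceed a threshold. Maullin-Sapey, Schwartzman and Nichols constructed inner and outer confidence regions for this set. They identified the asymptotic coverage at critical value $a$ as $\Prob[H\le a]$, where $H$ is a supremum of the limiting noise along the boundary. We give a short proof of their theorem, which uses their central limit, continuity and topological assumptions and no differentiability. The size of the worst misclassification is a Lipschitz function of the noise, so it suffices to find its limit for one fixed noise function. This takes a convergent subsequence and the intermediate value theorem. We require a compact domain and, for an exact limit, $\Prob[H=a]=0$. The original statement mentions neither condition, and examples show that it is false if either is simply omitted. For centred Gaussian noise we show that the second condition holds for every $a>0$.
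\end{abstract}

\noindent{\it Keywords: Excursion Sets, Confidence Regions, Conjunction Inference, Continuous Mapping}

\section{Introduction}

In neuroimaging, climatology and other fields that work with images, one spatial domain $S\subset\R^N$ is often observed under several study conditions. Each condition $i\in\M=\{1,\dots,M\}$ has a target function $\mu^i:S\to\R$ and an estimator $\hat\mu^i_n$, and the estimators may depend on one another. A typical question is ``Where does the signal reach the level $c$ under \textit{every} condition?''. The answer is an intersection of excursion sets,
\[
\F=\bigcap_{i\in\M}\A^i,\qquad \A^i=\{s\in S:\mu^i(s)\ge c\}.
\]
Uncertainty about this set is expressed through random sets $\Fp$ and $\Fm$ whose coverage,
\begin{equation}\label{coverage}
\Prob\big[\Fp\subseteq\F\subseteq\Fm\big],
\end{equation}
has a known limit.

For a single condition, regions of this kind were studied by \citet{MP} and \citet{SSS}. The latter found the limiting coverage by dividing $S$ into a shrinking band around the contour and a remote zone, and treating the two separately. \citet{TRS} later weakened the assumptions and allowed many thresholds at once. The limit of (\ref{coverage}) for general $M$ is the main result, Theorem 2.1, of \citet{MSN}, whose assumptions include continuous differentiability, with non-zero gradients, of both the standardized targets and their estimators.

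The case $M>1$ is harder because the minimum of several estimators need not satisfy a functional central limit theorem. Its pointwise limit can jump wherever the minimizing index changes. The closest later work, by \citet{MT}, develops a theory for such limits. It introduces convergence with restraint for piecewise continuous functions, generalizes the extended continuous mapping theorem, and derives confidence regions under a restrained central limit theorem. Intersections are then treated as an application (their Theorem 10), without differentiability and under weaker topological assumptions. The removal of differentiability is therefore due to them.

Our contribution is a proof of the theorem of \citet{MSN} in which the minimum field is never required to converge as a process. We take the spatial supremum \textit{before} passing to the limit. Up to ties, coverage is the event that one number, the size of the worst misclassification over all of $S$, is below the critical value. This number is a $1$-Lipschitz function of the noise for every $n$, so its limit can be computed with the noise held fixed. No shrinking band, rate or new mode of convergence is needed. We work on a compact domain, and obtain an exact limit at every critical value that is not an atom of the limit law. Section \ref{theory} shows that neither restriction can be omitted.

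The method is borrowed from optimization. Following near-maximizers along a subsequence is the classical way to differentiate an optimal value \citep{Danskin}, and such derivatives are turned into limit laws by \citet{Shapiro} and \citet{CCR}, among others. The confidence regions, the limit variable and the topological assumptions are those of \citet{MSN}.

Section \ref{main} gives the notation, the assumptions and the results, and Section \ref{discussion} compares the argument with earlier ones. Complete proofs follow in the Supplementary Theory, where Section \ref{proofmain} contains the whole proof of the theorem.

\section{Coverage for Intersections of Excursion Sets}\label{main}

\subsection{Notation}

Unless stated otherwise, $S\subset\R^N$ is compact. Balls are open, and balls, interiors $K^\circ$ and boundaries $\bd K$ are taken relative to $S$. Let $\D$ be the space of bounded continuous maps $z=(z^1,\dots,z^M):S\to\R^M$, with norm $\|z\|=\max_i\sup_s|z^i(s)|$.

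Given positive functions $\sigma^i$ on $S$ and positive numbers $\tau_n\to0$, set
\[
g^i=\frac{\mu^i-c}{\sigma^i},\qquad
\hat g^i_n=\frac{\hat\mu^i_n-c}{\sigma^i},\qquad
G^i_n=\frac{\hat g^i_n-g^i}{\tau_n},\qquad
m=\min_{i\in\M}g^i .
\]
Thus $\A^i=\{g^i\ge0\}$ and $\F=\{m\ge0\}$. As in \citet{MSN}, $\partial\F$ denotes the level set $\{m=0\}$. Each $s\in\partial\F$ has a non-empty set of \textit{active} conditions,
\[
I(s)=\{i\in\M:g^i(s)=0\},
\]
and the boundary segments $\partial^\alpha\F=\{s\in\partial\F:I(s)=\alpha\}$, for $\emptyset\ne\alpha\subseteq\M$, partition $\partial\F$.

\subsection{Assumptions}\label{assumptions}

\begin{assumption}\label{clt}
The fields $G_n=(G_n^1,\dots,G_n^M)$ converge in distribution, with respect to the uniform norm, to a random element $G=(G^1,\dots,G^M)$ of $\D$.
\end{assumption}

\begin{assumption}\label{cont}
Each $g^i$ is continuous, and so is each $\hat g^i_n$ once $n$ is large.
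\end{assumption}

\begin{assumption}\label{top}
Every point $s\in\partial\F$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each ball about $s$ meets $(\F)^\circ$.
\item If $i\in I(s)$, then $s\notin(\A^i)^\circ$.
\item If $K$ is the intersection of one or more of the sets $\A^i$ and $s\in\bd K$, then $B\setminus\bd K$ has exactly two connected components for all small enough balls $B$ about $s$.
\end{enumerate}
\end{assumption}

\begin{remark}
These follow from the assumptions with the same numbers in \citet{MSN}. Properties (i) and (ii) come from part (a) of their third assumption, which places near $s$ both points of $(\F)^\circ$ and points lying outside all the active sets $\A^i$. Property (iii) is their part (c), without path connectedness. Their part (b), on differentiability, is not used.
\end{remark}

\subsection{Theory}\label{theory}

For a critical value $a\ge0$, the confidence regions are
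\[
\hat{\mathcal F}^{\pm}_c=\Big\{s\in S:\tau_n^{-1}\min_{i\in\M}\hat g^i_n(s)\ge\pm a\Big\}.
\]
We write $p_n(a)$ for their coverage (\ref{coverage}).

\begin{theorem}\label{thm}
Let $S$ be compact, let Assumptions \ref{clt}--\ref{top} hold, and put
\[
H=\max_{\emptyset\ne\alpha\subseteq\M}\ \sup_{s\in\partial^\alpha\F}\Big|\min_{i\in\alpha}G^i(s)\Big|,
\]
where an empty segment contributes zero. Then, for every $a\ge0$,
\begin{equation}\label{bounds}
\Prob[H<a]\le\liminf_{n\to\infty}p_n(a)\le\limsup_{n\to\infty}p_n(a)\le\Prob[H\le a].
\end{equation}
In particular, whenever $\Prob[H=a]=0$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\Prob\big[\Fp\subseteq\F\subseteq\Fm\big]=\Prob[H\le a].
\end{equation}
\end{theorem}

Equation (\ref{limit}) is the conclusion of \citet{MSN}. The two-sided form (\ref{bounds}) follows the practice of \citet{TRS}. For the Gaussian limits to which the method is applied, the two bounds coincide.

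\begin{corollary}\label{gauss}
Under the hypotheses of Theorem \ref{thm}, suppose that $G^1,\dots,G^M$ are jointly Gaussian with mean zero and arbitrary covariance. Then (\ref{limit}) holds for every $a>0$.
\end{corollary}

The main text of \citet{MSN} describes $S$ only as closed, and does not exclude atoms of $H$. The next two examples show that (\ref{limit}) is false in that literal generality. Both have $M=1$, $c=0$ and $\sigma^1=1$, and both satisfy all the original assumptions, including differentiability.

\begin{example}
Let $S=[-1,1]$, $\mu^1(s)=s$ and $a=1$. Let $\xi$ be a random sign and $G_n\equiv(1+1/n)\xi$, so that $H=1$. If $\xi=1$, then $\Fp$ contains negative points. If $\xi=-1$, then $\Fm$ omits the origin. Hence $p_n(1)=0$ for all $n$, although $\Prob[H\le1]=1$. Taking $G_n\equiv(1-1/n)\xi$ gives the same $G$ and $p_n(1)=1$. So both bounds in (\ref{bounds}) can be attained at an atom.
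\end{example}

\begin{example}
Let $S=[-1,\infty)$, $\mu^1(s)=se^{-s}$ and $G_n=G=\xi\phi$. Here $\xi$ is standard normal, and $\phi$ is a smooth function equal to $1$ on $[-1,1]$ and to $2$ on $[2,\infty)$. Then $H=|\xi|$. Coverage near the origin forces $|\xi|\le a$, and coverage as $s\to\infty$ forces $2\xi\ge-a$. Hence, for every $a>0$ and every $n$,
\[
p_n(a)\le\Prob[-a/2\le\xi\le a]<\Prob[H\le a].
\]
\end{example}

The second failure occurs because the signal returns to the threshold at infinity. If $\{|m|\le\eta\}$ is bounded for some $\eta>0$, then Theorem \ref{thm} holds for closed $S$ with the same proof (see the remark ending Section \ref{proofmain}).

\section{Conclusion and Discussion}\label{discussion}

We have reduced the coverage theorem for intersections, on a compact domain and away from atoms of $H$, to the convergence of a sequence of real numbers. Three features account for the brevity of the proof. The statistic is a supremum over the whole domain, which removes the near and remote zones of \citet{SSS} and the rate that balances them. The noise is fixed while the limit is taken, so the derivatives assumed by \citet{MSN} play no part. Finally, weak convergence is transferred from $G_n$ straight to a real statistic, so a textbook mapping theorem replaces the theory of restrained convergence. That theory remains the more general tool: \citet{MT} also treat symmetric differences, which we do not.

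One geometric step remains, namely Lemma \ref{geom}. It is where Assumption \ref{top}(iii) is used, and Section \ref{needed} shows that the theorem fails without that assumption. Any proof of the formula for $H$ thus needs some geometric input beyond (i) and (ii). Our comparison rests on the main text of \citet{MSN} and on the outlines that the other authors give of their arguments. We have not consulted the supplement to \citet{MSN}, which may contain a counterpart of Lemma \ref{geom}, and we claim no priority for that lemma.

\section*{Supplementary Theory}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm}}\label{proofmain}

For $z\in\D$, write $T_n^z=\min_{i\in\M}(\tau_n^{-1}g^i+z^i)$ and define
\[
h_n(z)=\max\Big\{0,\ \sup_{s\notin\F}T^z_n(s),\ \sup_{s\in\F}\big(-T^z_n(s)\big)\Big\},
\qquad
h(z)=\sup_{s\in\partial\F}\Big|\min_{i\in I(s)}z^i(s)\Big|,
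\]
with empty suprema read as zero. Thus $h_n(z)$ is the largest amount by which $T_n^z$ has the wrong sign, and $H=h(G)$. Both $h_n$ and $h$ vanish at $z=0$ and are $1$-Lipschitz on $\D$, since minima, suprema and absolute values preserve this property.

\begin{lemma}\label{geom}
Let $s\in\partial\F$ be the limit of points $s_n\notin\F$ for which $\beta=\{i:g^i(s_n)\le0\}$ does not depend on $n$. Then every ball about $s$ contains a point $r\in\partial\F$ with $I(r)\subseteq\beta$.
\end{lemma}

\begin{proof}
Let $K=\bigcap_{j\notin\beta}\A^j$, with $K=S$ if $\beta=\M$. Then $K$ is closed, $\F\subseteq K$ and $s_n\in K^\circ$. By Assumption \ref{top}(ii), any $r\in\partial\F\cap K^\circ$ has $I(r)\subseteq\beta$. So if $s\in K^\circ$, take $r=s$.

Otherwise $\beta\ne\M$ and $s\in\bd K$. For a small ball $B$ about $s$, the set $B\setminus\bd K$ is the disjoint union of the non-empty open sets $B\cap K^\circ$ and $B\setminus K$. By Assumption \ref{top}(iii), $B\cap K^\circ$ is therefore connected. It contains some $s_n$, where $m<0$. By Assumption \ref{top}(i), it also contains a point of $(\F)^\circ$, where $m\ge0$. Hence it contains a zero $r$ of $m$.
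\end{proof}

\begin{lemma}\label{det}
For each fixed $z\in\D$, we have $h_n(z)\to h(z)$.
\end{lemma}

\begin{proof}
Let $s\in\partial\F$. Then $s$ lies in $\F$ and, by Assumption \ref{top}(ii), is a limit of points outside $\F$. As $T_n^z$ is continuous, $h_n(z)\ge|T_n^z(s)|$. The inactive conditions have $g^j(s)>0$, so $T_n^z(s)=\min_{i\in I(s)}z^i(s)$ for large $n$. This gives $\liminf h_n(z)\ge h(z)$.

It remains to show that $h(z)\ge b$ whenever $0<b<\limsup h_n(z)$. For infinitely many $n$, one of the suprema defining $h_n(z)$ exceeds $b$ at some point $s_n$. Since $S$ is compact and $\M$ is finite, we may pass to a subsequence along which $s_n\to s$ and one of the following cases holds throughout.

\medskip
\noindent\textit{Case 1: $s_n\in\F$, $T_n^z(s_n)<-b$, and a fixed index $i$ attains the minimum in $T_n^z(s_n)$.} Then
\[
0\le\tau_n^{-1}g^i(s_n)<-b-z^i(s_n).
\]
Letting $n\to\infty$ gives $g^i(s)=0$ and $z^i(s)\le-b$. As $\F$ is closed, $s\in\partial\F$ and $i\in I(s)$. Hence $h(z)\ge b$.

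\medskip
\noindent\textit{Case 2: $s_n\notin\F$, $T_n^z(s_n)>b$, and the non-empty set $\beta=\{i:g^i(s_n)\le0\}$ is fixed.} Then
\[
b-z^i(s_n)<\tau_n^{-1}g^i(s_n)\le0\qquad(i\in\beta).
\]
Letting $n\to\infty$ gives $g^i(s)=0$ and $z^i(s)\ge b$ for all $i\in\beta$. As $g^j(s)\ge0$ for $j\notin\beta$, we have $s\in\partial\F$. Lemma \ref{geom} provides points $r_k\to s$ in $\partial\F$ with $I(r_k)\subseteq\beta$. Hence
\[
h(z)\ge\min_{i\in I(r_k)}z^i(r_k)\ge\min_{i\in\beta}z^i(r_k)\longrightarrow\min_{i\in\beta}z^i(s)\ge b.\qedhere
\]
\end{proof}

We use the extended continuous mapping theorem in the following form \citep[Theorem 18.11]{vdV}. Suppose that $X_n\xrightarrow{d}X$ in a metric space, and that measurable real functions $f_n,f$ satisfy $f_n(x_n)\to f(x)$ whenever $x_n\to x$. Then $f_n(X_n)\xrightarrow{d}f(X)$.

\begin{proof}[Proof of Theorem \ref{thm}]
If $z_n\to z$ in $\D$, then Lemma \ref{det} gives
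\[
|h_n(z_n)-h(z)|\le\|z_n-z\|+|h_n(z)-h(z)|\to0.
\]
Therefore $h_n(G_n)\xrightarrow{d}h(G)=H$.

Since $T_n^{G_n}=\tau_n^{-1}\min_i\hat g_n^i$, coverage means that $T_n^{G_n}<a$ on $S\setminus\F$ and $-T_n^{G_n}\le a$ on $\F$. (This event is measurable because $S\setminus\F$ is a countable union of compact sets.) Consequently,
\[
\Prob[h_n(G_n)<a]\le p_n(a)\le\Prob[h_n(G_n)\le a].
\]
The portmanteau theorem, applied to the open set $(-\infty,a)$ and the closed set $(-\infty,a]$, yields (\ref{bounds}).
\end{proof}

\begin{remark}
Compactness of $S$ was used only to make $s_n$ converge. In both cases of Lemma \ref{det} we have $m(s_n)T_n^z(s_n)\le0$, and everywhere $|T_n^z-\tau_n^{-1}m|\le\|z\|$. Hence $|m(s_n)|\le\tau_n\|z\|\to0$. It is therefore enough that $S$ be closed and that $\{|m|\le\eta\}$ be bounded for some $\eta>0$. A condition of this type appears in \citet{TRS}.
\end{remark}

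\section{Proof of Corollary \ref{gauss}}

The law $\gamma$ of $G$ is a centred Gaussian measure on the separable Banach space $\D$. Its Cameron--Martin space $V$ is a linear subspace of $\D$ with two standard properties: translation by an element of $V$ preserves $\gamma$-null sets, and the closure $\overline V$ has $\gamma(\overline V)=1$ \citep[Theorems 2.4.5 and 3.6.1]{Bog}. Ruling out atoms by such translations is a classical device; see \citet{DLS}.

Fix $a>0$. For $v\in V$, let $N_v=\{z\in\D:h(z)=a,\ \|z-v\|<a\}$. The function $h$ is positively homogeneous and $1$-Lipschitz, so for $z\in N_v$ and $t>0$,
\[
h(z+tv)\ge h\big((1+t)z\big)-t\|z-v\|>(1+t)a-ta=a.
\]
The uncountably many Borel sets $N_v+tv$, $t\in\R$, are thus pairwise disjoint. One of them must be null, and so $N_v$ is null. As $v$ runs through a countable norm-dense subset of $V$, the sets $N_v$ cover $\{h=a\}\cap\overline V$. Hence $\Prob[H=a]=0$, and Theorem \ref{thm} applies.\qed

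\section{The Role of Assumption \ref{top}(iii)}\label{needed}

This example is not needed for the proofs above. Let $S=[-1,1]^3$, with coordinates $(x,y,w)$, and let
\[
g^1=w,\qquad g^2=xy-w,\qquad g^3=w+(x+y)|x+y|,\qquad G_n=G\equiv(0,0,1).
\]
The $g^i$ are $C^1$ with non-zero gradients. The set $\F=\{x\ge0,\ y\ge0,\ 0\le w\le xy\}$ is the closure of its interior, so (i) holds. Every zero of $g^i$ in $\F$ is a limit of points at which $g^i<0$, so (ii) holds.

The third condition is active only at the origin, where the first two are also active. Hence $H=0$. However, for large $n$ the point with $x=y=-\sqrt{\tau_n}/2$ and $w=\tau_n/8$ lies in $S\setminus\F$, and there $\tau_n^{-1}\hat g^i_n=1/8$ for all three $i$. So for $0<a\le1/8$ the coverage is eventually zero, while $\Prob[H<a]=1$.

\begin{thebibliography}{99}

\bibitem[Bogachev(1998)]{Bog}
V.~I. Bogachev. \textit{Gaussian Measures}. American Mathematical Society, 1998.

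\bibitem[C\'arcamo et~al.(2020)]{CCR}
J.~C\'arcamo, A.~Cuevas and L.-A. Rodr\'iguez. Directional differentiability for supremum-type functionals: statistical applications. \textit{Bernoulli}, 26:2143--2175, 2020.

\bibitem[Danskin(1967)]{Danskin}
J.~M. Danskin. \textit{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem[Davydov et~al.(1998)]{DLS}
Yu.~A. Davydov, M.~A. Lifshits and N.~V. Smorodina. \textit{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem[Mammen and Polonik(2013)]{MP}
E.~Mammen and W.~Polonik. Confidence regions for level sets. \textit{Journal of Multivariate Analysis}, 122:202--214, 2013.

\bibitem[Maullin-Sapey et~al.(2022)]{MSN}
T.~Maullin-Sapey, A.~Schwartzman and T.~E. Nichols. Spatial confidence regions for combinations of excursion sets in image analysis. arXiv:2201.02743, 2022.

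\bibitem[Maullin-Sapey and Telschow(2025)]{MT}
T.~Maullin-Sapey and F.~J.~E. Telschow. Spatial confidence regions for piecewise continuous processes. arXiv:2511.08216, 2025.

\bibitem[Shapiro(1991)]{Shapiro}
A.~Shapiro. Asymptotic analysis of stochastic programs. \textit{Annals of Operations Research}, 30:169--186, 1991.

\bibitem[Sommerfeld et~al.(2018)]{SSS}
M.~Sommerfeld, S.~Sain and A.~Schwartzman. Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. \textit{Journal of the American Statistical Association}, 113:1327--1340, 2018. Preprint version: arXiv:1501.07000.

\bibitem[Telschow et~al.(2023)]{TRS}
F.~J.~E. Telschow, J.~Ren and A.~Schwartzman. SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139, 2023.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

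\end{thebibliography}
\end{document}
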